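\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assmp}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\unc}{\underline{c}}
\newcommand{\barc}{\bar{c}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Stochastic optimal ratcheting control:\\ Uniqueness for right-continuous data and optimal interior regularity for nondegenerate H\"older data}
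\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon control of an $N$-dimensional diffusion by a bounded, scalar, non-decreasing control, which may enter the drift, the volatility and the running cost. The drift and volatility are Lipschitz in the state, and the costs have polynomial growth. For data that are Lipschitz in the state and H\"older in time and control, Guo and Xu identified the value function as the only viscosity solution of a gradient-constrained Hamilton--Jacobi--Bellman (HJB) equation in a class of H\"older functions. We prove uniqueness among all viscosity solutions of polynomial growth, for data that are only right-continuous in time and locally equicontinuous in state and control. Where the volatility is nondegenerate, the value function is a strong solution, of class $W^{1,2}_{p,\mathrm{loc}}$ for every finite $p$. If the data are also H\"older in time and state there, its time derivative and spatial Hessian are locally bounded, uniformly in the control level. An example with analytic data shows that the Hessian need not be continuous.
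\end{abstract}

\section{Introduction}
Shareholders tend to read a dividend cut as bad news, so a company that has raised its payout rate is reluctant to lower it. The classical dividend problem of De Finetti \cite{deF} leaves this out. The simplest remedy is to require a non-decreasing rate. This is the ratcheting constraint, which Dybvig \cite{Dyb} imposed on consumption. In control theory, monotone controls and their dynamic programming inequality go back to Barron and Jensen \cite{BJ} and Barron \cite{Bar}.

Much of the recent work concerns specific models. Albrecher, Azcue and Muler \cite{AAM20,AAM22} treated compound Poisson and Brownian surplus processes by viscosity methods, and \cite{RS} treats a regime-switching surplus. Guan and Xu \cite{GX24,GX26} obtained strong solutions and optimal strategies in one-dimensional linear models with uncontrolled noise; see \cite{GFX} for drawdown constraints. Ha, Jeon and Oh \cite{HJO} handle consumption ratcheting with a random risk premium through an obstacle problem for an uncontrolled planar diffusion. The closest work to ours is that of Guo and Xu \cite{GuoXu} on the general nonlinear problem. Their Theorem 4.1 states that the value function is a viscosity solution when the data are Lipschitz in the state, H\"older in the control and right-continuous in time. It gives uniqueness if the data are also H\"older in time, among functions obeying prescribed Lipschitz and H\"older estimates. They point to strong solutions as a difficult question and do not construct them.

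We strengthen that theorem in two ways. First, uniqueness holds without the extra condition in time and without H\"older continuity in the control, among all solutions of polynomial growth. Second, where the volatility is nondegenerate, the solution is strong and lies in $W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$. If the data are also H\"older in time and state there, as in the uniqueness result of \cite{GuoXu}, one may take $p=\infty$, and this is optimal. The dimension is arbitrary, the volatility may be controlled, and no convexity is assumed. Our estimates are interior ones. Unlike the papers on specific models, we do not study free boundaries or construct optimal strategies in general.

The main difficulty is the case $p=\infty$. For a single Bellman equation, H\"older data are handled by perturbing a $C^{2,\alpha}$ estimate \cite{Caf}, but no such estimate holds here. The classical second derivative bounds for controlled diffusions and switching systems \cite{Kry80,EF} differentiate the data twice. For switching systems whose costs may vanish, second derivatives can in fact be unbounded \cite{Ale}. We use instead two maximum principle arguments, each of which needs the supersolution property at just one point. This allows us to work at the highest control level where the maximum occurs, and at that level the linear equation holds.

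The first argument bounds the time derivative by parabolic dilations, an analytic version of the time change in \cite{BCQ}. The second proves semiconcavity. It combines Korevaar's three-point concavity function \cite{Kor}, a strictly concave modulus in the manner of Ishii and Lions \cite{IL}, and the reflection of Lindvall and Rogers \cite{LR}. By letting the weights of the three points move with the reflection, we gain a term that absorbs H\"older errors. In the uniqueness proof, discontinuities in time are absorbed by a function of time with small integral, an idea taken from Ishii \cite{Ish}.

Section \ref{PF} sets up the problem and Section \ref{BP} derives the properties of the value function that we need. Section \ref{VS} states the main theorem and proves its viscosity part. Section \ref{SS} proves the regularity part and gives examples showing its sharpness.

\section{Problem Formulation}\label{PF}
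Let $W$ be the canonical $m$-dimensional Brownian motion, with augmented filtration $\{\mathcal F_s\}$. Fix $T>0$ and a compact interval $\II=[\unc,\barc]$ with $\unc<\barc$, and put
\[
\QQ=(0,T]\times\R^N\times(\unc,\barc],\qquad \overline\QQ=[0,T]\times\R^N\times\II .
\]
For $c\in\II$, let $\CC[c,\barc]$ consist of the adapted, right-continuous, non-decreasing processes $u:[0,T]\to[c,\barc]$. The state, the cost and the value function are given by
\begin{gather}
\mathrm dX(s)=b(s,X(s),u(s))\dd s+\sigma(s,X(s),u(s))\dd W(s),\qquad X(t)=x,\\
J(t,x,u)=\E\Big[\int_t^Tf(s,X(s),u(s))\dd s+H(X(T))\Big],\\
V(t,x,c)=\inf_{u\in\CC[c,\barc]}J(t,x,u),\qquad (t,x,c)\in\overline\QQ .
\end{gather}
Here $b,\sigma,f$ are defined on $\overline\QQ$, with values in $\R^N$, $\R^{N\times m}$ and $\R$. We write $B_R$ for the open ball of radius $R$ about the origin.

\begin{assmp}\label{A}
There are constants $K>0$ and $\ell\ge1$ for which the following hold.
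\begin{enumerate}
\item For $\phi=b,\sigma$, we have $|\phi(t,x,c)-\phi(t,y,c)|\le K|x-y|$ and $|\phi(t,0,c)|\le K$.
\item $H$ is continuous and $|f(t,x,c)|+|H(x)|\le K(1+|x|^\ell)$.
\item Each $\phi=b,\sigma,f$ is right-continuous in $t$, and the family $\{\phi(t,\cdot,\cdot)\}_{t\in[0,T]}$ is equicontinuous on $\overline B_R\times\II$ for every $R$.
\end{enumerate}
\end{assmp}

This assumption is in force throughout. It is weaker than Assumption 2.1 of \cite{GuoXu} together with the Lipschitz continuity of $H$ implicit there. The usual moment estimates \cite[Chapter 1]{YZ} give, for $k\ge2$ and uniformly in $u$,
\begin{equation}\label{mom}
\E\sup_{t\le s\le t+h}|X(s)-x|^k\le C_k(1+|x|^k)h^{k/2},\qquad 0\le h\le T-t.
\end{equation}
Matrices carry the Frobenius norm, and $A:B=\tr(AB)$ for symmetric $A,B$. We set
\[
a=\tfrac12\sigma\sigma^\top,\qquad \LL^c\varphi=\varphi_t+a(t,x,c):\varphi_{xx}+b(t,x,c)\cdot\varphi_x .
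\]
The function $(t,x)\mapsto V(t,x,c)$ is denoted by $V(\cdot,c)$. The constant $C$ may change between occurrences.

\section{Basic Properties of the Value Function}\label{BP}
The function $V$ is non-decreasing in $c$ and, by \eqref{mom}, has polynomial growth. We begin with its continuity and its stability under changes of the data.

\begin{lemma}\label{stab}
The function $V$ is continuous on $\overline\QQ$, and the functions $J(t,\cdot,u)$ are equicontinuous at each point as $u$ varies. Suppose that $(b_n,\sigma_n,f_n,H_n)$ satisfy Assumption \ref{A} with common constants $K,\ell$ and converge to $(b,\sigma,f,H)$ locally uniformly in $(x,c)$, for a.e.\ $t$. Then their value functions $V_n$ converge to $V$ locally uniformly.
\end{lemma}
\begin{proof}
Let $(t_n,x_n,c_n)\to(t,x,c)$, and let $u_n,\hat u_n$ be controls with $|u_n-\hat u_n|\le|c_n-c|$. We claim that
\begin{equation}\label{Jn}
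J_n(t_n,x_n,\hat u_n)-J(t,x,u_n)\to0 .
\end{equation}
Let $\hat X_n$ and $X_n$ be the respective states, kept constant before their initial times. By \eqref{mom}, the event that one of them leaves $B_R$ contributes to the expectations below an amount that tends to zero as $R\to\infty$, uniformly in $n$. Off this event we use equicontinuity and the convergence of the data. This gives
\[
\E\int_0^T|\phi_n(s,X_n,\hat u_n)-\phi(s,X_n,u_n)|^2\dd s\to0,\qquad\phi=b,\sigma .
\]
Since $b_n,\sigma_n$ are uniformly Lipschitz in $x$, Doob's and Gronwall's inequalities yield $\E\sup|\hat X_n-X_n|^2\to0$. The same splitting, applied to the differences of the running and terminal costs, proves \eqref{Jn}.

Take $u_n\in\CC[c,\barc]$ nearly optimal and $\hat u_n=u_n\vee c_n$. Then take $\hat u_n\in\CC[c_n,\barc]$ nearly optimal and $u_n=\hat u_n\vee c$. These choices show that $V_n(t_n,x_n,c_n)\to V(t,x,c)$. For a constant sequence of data, this and \eqref{Jn} give the first sentence of the lemma. For a general sequence we then get locally uniform convergence.
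\end{proof}

We need two parts of the dynamic programming principle.

\begin{lemma}\label{dpp}
Let $t\le s\le T$, and let $X^c$ be the state under the constant control $c$. Then
\begin{align}
V(t,x,c)&\le\E\Big[\int_t^sf(r,X^c(r),c)\dd r+V(s,X^c(s),c)\Big],\label{D1}\\
J(t,x,u)&\ge\E\Big[\int_t^sf(r,X(r),u(r))\dd r+V(s,X(s),u(s))\Big],\qquad u\in\CC[c,\barc].\label{D2}
\end{align}
Moreover, $V(t,x,c)$ is unchanged if controls may depend only on the increments of $W$ after $t$.
\end{lemma}
\begin{proof}
We use the conditioning property of controlled equations (see \cite{CTT} and \cite[Chapter 4]{YZ}): given $\mathcal F_s$, the expected cost on $[s,T]$ is a.s.\ the cost, from $(s,X(s))$, of the control obtained by freezing the path of $W$ up to $s$. On $[s,T]$ that control is right-continuous and non-decreasing, with values in $[u(s),\barc]$. This proves \eqref{D2} and, for $s=t$, the last assertion.

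Given $\ep>0$, Lemma \ref{stab} provides a countable Borel partition $\{D_j\}$ of $\R^N$ and controls $u_j\in\CC[c,\barc]$, depending on the increments after $s$, with $J(s,\cdot,u_j)\le V(s,\cdot,c)+\ep$ on $D_j$. Use $c$ before time $s$, and $u_j$ from then on if $X^c(s)\in D_j$. This control is admissible, and letting $\ep\to0$ gives \eqref{D1}.
\end{proof}

As in the one-dimensional theory \cite{GFX}, we consider the highest level to which the control can be raised at no loss:
\[
M(t,x,c)=\max\{d\in[c,\barc]:V(t,x,d)=V(t,x,c)\}.
\]

\begin{lemma}\label{touch}
Let $(t_0,x_0,c_0)\in\overline\QQ$ with $t_0<T$, and put $M=M(t_0,x_0,c_0)$. Let $\varphi$ be $C^{1,2}$ near $(t_0,x_0)$, with $\varphi(t_0,x_0)=V(t_0,x_0,c_0)$.
\begin{enumerate}
\item[(a)] If $\varphi\ge V(\cdot,c_0)$ near $(t_0,x_0)$ for $t\ge t_0$, then $\LL^{c_0}\varphi+f(\cdot,c_0)\ge0$ at $(t_0,x_0)$.
\item[(b)] If $\varphi\le V(\cdot,c_0)$ near $(t_0,x_0)$ for $t\ge t_0$, then $\LL^{M}\varphi+f(\cdot,M)\le0$ at $(t_0,x_0)$.
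\end{enumerate}
\end{lemma}
\begin{proof}
We may take $\varphi$ compactly supported. By \eqref{mom}, the state leaves a fixed ball about $x_0$ before $t_0+h$ with probability $O(h^4)$, uniformly in the control. By the Cauchy--Schwarz inequality, this event contributes $O(h^2)$ to the expectations of $V$ and $\varphi$ at time $t_0+h$.

In case (a), \eqref{D1} and It\^o's formula give
\[
\E\int_{t_0}^{t_0+h}\big(\LL^{c_0}\varphi+f(\cdot,c_0)\big)(s,X^{c_0}(s))\dd s\ge-Ch^2 .
\]
Divide by $h$ and let $h\to0$, using part 3 of Assumption \ref{A}.

In case (b), $\varphi$ also touches $V(\cdot,M)$ from below, so we may assume $M=c_0$. Let $u_h\in\CC[c_0,\barc]$ be $h^2$-optimal at $(t_0,x_0)$, with state $X_h$. For each $c_1\in(c_0,\barc]$ there is $\beta>0$ such that $V(\cdot,c_1)\ge\varphi+\beta$ near $(t_0,x_0)$. Hence \eqref{D2} and It\^o's formula give
\begin{equation}\label{short}
\E\int_{t_0}^{t_0+h}\big(\LL^{u_h(s)}\varphi+f(\cdot,u_h(s))\big)(s,X_h(s))\dd s+\beta\,\PP\big(u_h(t_0+h)\ge c_1\big)\le Ch^2 .
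\end{equation}
If $c_0=\barc$, this holds without the probability term. The first term is $O(h)$, so the probability tends to zero. Since $c_1$ is arbitrary and $u_h$ is monotone, $\sup_{[t_0,t_0+h]}|u_h-c_0|\to0$ in probability. Drop the probability term in \eqref{short}, divide by $h$ and let $h\to0$. The integrands are uniformly integrable by \eqref{mom}, so (b) follows.
\end{proof}

\section{HJB Equation and Viscosity Solution}\label{VS}
\subsection{HJB Equation}
Let $G(t,x)$ be the cost of the constant control $\barc$. In our notation, the HJB equation of \cite{GuoXu} reads
\begin{equation}\label{HJB}
\begin{cases}
\max\{-\LL^cv-f,\,-v_c\}=0&\text{in the interior of }\QQ,\\
v(T,x,c)=H(x),\quad v(t,x,\barc)=G(t,x).
\end{cases}
\end{equation}
For the regularity statements we fix an open set $\OO\subset(0,T)\times\R^N$.

\begin{assmp}\label{B}
For each compact $\OO'\subset\OO$ there is $\nu>0$ with $a\ge\nu I_N$ on $\OO'\times\II$.
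\end{assmp}
\begin{assmp}\label{C}
The functions $b,\sigma,f$ are locally H\"older continuous in $(t,x)\in\OO$, uniformly in $c\in\II$.
\end{assmp}

For $P=(t,x)$ and $P'=(s,y)$, put $\dist(P,P')=|t-s|^{1/2}+|x-y|$. For $0<\alpha<1$, put
\[
\|g\|_{\alpha;Q}=\sup_Q|g|+\sup_{P\ne P'\in Q}\frac{|g(P)-g(P')|}{\dist(P,P')^\alpha}.
\]
If $g$ depends on $c$, both suprema are also taken over $c\in\II$. We omit $Q$ when $Q=\R^{1+N}$. Cylinders about a given point $(t_*,x_*)$ are denoted by $Q_r=(t_*-r^2,t_*+r^2)\times(x_*+B_r)$. The space $W^{1,2}_p$ consists of the functions with $v,v_t,v_x,v_{xx}\in L^p$. Our main result is the following.

\begin{thm}\label{main}
Let Assumption \ref{A} hold.
\begin{enumerate}
\item[(i)] $V$ is a viscosity solution of \eqref{HJB}, and it is the only one with polynomial growth in $x$, uniformly in $(t,c)$.
\item[(ii)] Under Assumption \ref{B}, $V$ is a strong solution in $\OO$. Whenever $\overline{Q_{3r}}\subset\OO$ and $1\le p<\infty$,
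\begin{equation}\label{Wp}
\sup_{c\in\II}\|V(\cdot,c)\|_{W^{1,2}_p(Q_r)}<\infty .
\end{equation}
\item[(iii)] Under Assumptions \ref{B} and \ref{C}, \eqref{Wp} holds for $p=\infty$. The bound depends only on $N,r,\alpha$, the norms $\|\cdot\|_{\alpha;Q_{3r}}$ of $b,\sigma,f$, and the values of $\nu$ and $\sup|V|$ on $\overline{Q_{3r}}\times\II$.
\end{enumerate}
\end{thm}

Part (i) follows from Theorems \ref{exist} and \ref{comp}. Parts (ii) and (iii) are proved in Section \ref{SS}. Note that the bound in (iii) involves neither the length of $\II$ nor any modulus of continuity in $c$.

\subsection{Definitions of Viscosity and Strong Solutions}
\begin{defn}
An upper semicontinuous $v:\QQ\to\R$ is a \emph{viscosity subsolution} of \eqref{HJB} if $v\le H$ for $t=T$, $v\le G$ for $c=\barc$, and
\[
\max\{-\LL^c\varphi-f,\,-\varphi_c\}\le0
\]
at every interior local maximum of $v-\varphi$ with $\varphi\in C^{1,2,1}$. A \emph{viscosity supersolution} is lower semicontinuous and satisfies the three reverse inequalities, the last at interior local minima. A \emph{viscosity solution} is both.
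\end{defn}

Only interior points are tested, so every solution in the sense of \cite{GuoXu} is a solution in this sense. For solutions continuous up to $t=0$, equality on $\QQ$ extends to $t=0$.

\begin{defn}
A continuous function $v$, non-decreasing in $c$, is a \emph{strong solution} in $\OO$ if the following hold for every $c\in\II$. The function $v(\cdot,c)$ lies in $W^{1,2}_{p,\mathrm{loc}}(\OO)$ for some $p>N+2$, and $\LL^cv+f\ge0$ a.e.\ in $\OO$. Equality holds a.e.\ on the set where $v(\cdot,c)<v(\cdot,d)$ for all $d\in(c,\barc]$.
\end{defn}

This follows the notion used in \cite{GX24,GX26}. The derivative $v_c$ exists a.e., and $v_c>0$ implies the last condition. So a strong solution satisfies the first line of \eqref{HJB} a.e.\ in $\OO\times\II$.

\subsection{Existence of Viscosity Solution}
\begin{thm}[Existence]\label{exist}
Under Assumption \ref{A}, $V$ is a viscosity solution of \eqref{HJB}.
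\end{thm}
\begin{proof}
The function $V$ is continuous and has the required boundary values. If $\varphi$ touches $V$ from above at an interior point, then $\varphi_c\ge0$ there by monotonicity, and $\LL^c\varphi+f\ge0$ by Lemma \ref{touch}(a). If $\varphi$ touches $V$ from below at $(t,x,c)$ and $\varphi_c>0$ there, then $M(t,x,c)=c$. Lemma \ref{touch}(b) then gives $\LL^c\varphi+f\le0$.
\end{proof}

\subsection{Uniqueness of Viscosity Solution}
\begin{thm}[Comparison theorem]\label{comp}
Let Assumption \ref{A} hold. Let $v$ be a viscosity subsolution and $w$ a viscosity supersolution of \eqref{HJB}, with $v,-w\le C(1+|x|^k)$ for some $k\ge1$. Then $v\le w$ on $\QQ$.
\end{thm}
\begin{proof}
\emph{Step 1: strict inequalities.} Put
\[
\psi=e^{-\Lambda t}(1+|x|^2)^k+\frac1t+\frac1{c-\unc}.
\]
For large $\Lambda$ we have $\LL^c\psi\le-T^{-2}$, and also $\psi_c\le-(\barc-\unc)^{-2}$. Suppose the theorem fails. For a small $\beta>0$, the functions $\tilde v=v-\beta\psi$ and $\tilde w=w+\beta\psi$ then satisfy $\mu:=\sup(\tilde v-\tilde w)>0$. The function $\tilde w$ is a supersolution. There is $\beta'>0$ such that
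\begin{equation}\label{strict}
\LL^c\varphi+f\ge\beta',\qquad\varphi_c\ge\beta'
\end{equation}
at every interior local maximum of $\tilde v-\varphi$. The set $\mathcal K=\{(Z,Z')\in\QQ^2:\tilde v(Z)\ge\tilde w(Z')\}$ is compact. Choose $R$ so that the spatial components of its points lie in $B_R$.

\emph{Step 2: the discontinuities in time.} By Assumption \ref{A}, $t\mapsto(b,\sigma,f)(t,\cdot,\cdot)$ is a bounded right-continuous map into $C(\overline B_R\times\II)$. A right-continuous map into a metric space has at most countably many discontinuities. Its oscillation $\kappa(t)$ at $t$ is therefore a bounded upper semicontinuous function that vanishes a.e. Such a function is a decreasing limit of continuous functions. So for each $0<\delta<\min\{\mu,1\}$ there is a smooth $\theta$ on $[0,T]$ with
\begin{equation}\label{theta}
\theta\ge\delta^{-2}\kappa,\qquad\int_0^T\theta\dd t\le\delta .
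\end{equation}

\emph{Step 3: doubling the variables.} For $\ep>0$, the function
\[
\tilde v(t,x,c)-\tilde w(s,y,d)-\frac{|x-y|^2}{2\delta}-\frac{|t-s|^2+|c-d|^2}{2\ep}-\int_t^T\theta(r)\dd r
\]
attains a maximum, of size at least $\mu-\delta$, at some $(Z,Z')\in\mathcal K$. Along a sequence $\ep\to0$, we have $Z\to(t_\delta,x_\delta,c_\delta)$ and $Z'\to(t_\delta,y_\delta,c_\delta)$, where
\[
\tilde v(t_\delta,x_\delta,c_\delta)-\tilde w(t_\delta,y_\delta,c_\delta)-\frac{|x_\delta-y_\delta|^2}{2\delta}\ge\mu-\delta .
\]
Along a sequence $\delta\to0$, these two points have a common limit in $\QQ$. Semicontinuity shows that $\tilde v-\tilde w=\mu$ at this limit and that
\begin{equation}\label{small}
|x_\delta-y_\delta|^2/\delta\to0 .
\end{equation}
By the boundary inequalities the limit is interior. Hence $Z=(t,x,c)$ and $Z'=(s,y,d)$ are interior when $\delta$, and then $\ep$, is small.

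Let $A$ be the Hessian of the sum of the three penalty terms. The theorem on sums \cite[Theorem 3.2]{CIL} gives a limiting superjet of $\tilde v$ at $Z$ and a limiting subjet of $\tilde w$ at $Z'$, whose matrices satisfy $\operatorname{diag}(\mathcal X,-\mathcal Y)\le A+\delta A^2$. Their first-order parts are
\[
\Big(\frac{t-s}\ep-\theta(t),\frac{x-y}\delta,\frac{c-d}\ep\Big)\quad\text{and}\quad\Big(\frac{t-s}\ep,\frac{x-y}\delta,\frac{c-d}\ep\Big).
\]
Since $A$ does not couple $(x,y)$ with the other variables, the spatial blocks $X,Y$ of $\mathcal X,\mathcal Y$ satisfy $X\xi\cdot\xi-Y\xi'\cdot\xi'\le3|\xi-\xi'|^2/\delta$.

These jets are limits of true jets at points $Z_n\to Z$ and $Z_n'\to Z'$. By \eqref{strict}, $(c-d)/\ep\ge\beta'$. For large $n$ the $c$-component of the jet at $Z_n'$ is thus positive, so the parabolic supersolution inequality holds there. Subtracting it from \eqref{strict} at $Z_n$, we obtain
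\[
\beta'+\theta(t)\le\limsup_{n}\Big\{\frac3{2\delta}|\sigma(Z_n)-\sigma(Z_n')|^2+\frac{|x-y|}\delta|b(Z_n)-b(Z_n')|+|f(Z_n)-f(Z_n')|\Big\}.
\]
Let $\omega$ be a common modulus of continuity of the functions $f(t,\cdot,\cdot)$ on $\overline B_R\times\II$. Letting $\ep\to0$ gives, with $C$ independent of $\delta$,
\[
\beta'+\theta(t_\delta)\le C\frac{|x_\delta-y_\delta|^2}\delta+\omega(|x_\delta-y_\delta|)+\frac C\delta\kappa(t_\delta).
\]
For $\delta\le1/C$, the last term is at most $\theta(t_\delta)$ by \eqref{theta}. Now \eqref{small} yields $\beta'\le0$, a contradiction.
\end{proof}

\section{Strong Solution and Optimal Regularity}\label{SS}
We first show that $V$ has bounded derivatives when the data are smooth. We then bound these derivatives without using the smoothness, and pass to the limit.

\subsection{Preliminaries}
Write $[v]_{p,s}=\|v_t\|_{L^p(Q_s)}+\|v_{xx}\|_{L^p(Q_s)}$. We use four known facts.
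\begin{enumerate}
\item[(F1)] Let $v\in W^{1,2}_{p,\mathrm{loc}}$ with $p>N+2$. At a.e.\ $P_0$, the function $v$ differs from its parabolic Taylor polynomial of order two by $o(\dist(P,P_0)^2)$ \cite{CFKS}. Also, as for all Sobolev functions, $v_t,v_x,v_{xx}$ vanish a.e.\ on $\{v=0\}$.
\item[(F2)] Let $a(t,x)$ be measurable and $L$-Lipschitz in $x$, with $\nu I_N\le a\le\nu^{-1}I_N$, and let $1<p<\infty$. Then every compactly supported $w\in W^{1,2}_p(\R^{1+N})$ satisfies
$\|w_t\|_p+\|w_{xx}\|_p\le C_0(\|w_t+a:w_{xx}\|_p+\|w\|_p)$, with $C_0=C_0(N,p,\nu,L)$ \cite{Kry07}.
\item[(F3)] For $r\le s\le2r$ and $0<\ep\le1$, the interpolation inequalities
\[
\|v_x\|_{L^p(Q_s)}\le\ep[v]_{p,s}+C\ep^{-k}\sup_{Q_s}|v|,\qquad
\|v\|_{\alpha;Q_s}+\|v_x\|_{\alpha;Q_s}\le\ep[v]_{\infty,s}+C\ep^{-k}\sup_{Q_s}|v|
\]
hold, with $C,k$ depending on $N,r$ and on $p$ or $\alpha$ \cite[Chapter II]{LSU}.
\item[(F4)] Let $\Theta\ge0$ be bounded on $[r_0,r_1]$, with $\Theta(s)\le\frac12\Theta(s')+A(s'-s)^{-k}+A'$ for all $s<s'$, where $A,A'\ge0$. Then $\Theta(r_0)\le C_k(A(r_1-r_0)^{-k}+A')$ \cite[Lemma 1.1]{GG}.
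\end{enumerate}

\begin{lemma}\label{ae}
Suppose that $V(\cdot,c)\in W^{1,2}_{p,\mathrm{loc}}(\OO)$ for every $c$, where $p>N+2$. Then for each $c$, the function $v=V(\cdot,c)$ satisfies
\begin{equation}\label{aeeq}
\LL^cv+f(\cdot,c)\ge0,\qquad\LL^{M}v+f(\cdot,M)=0\qquad\text{a.e.\ in }\OO,
\end{equation}
where $M=M(t,x,c)$. In particular, $V$ is a strong solution in $\OO$.
\end{lemma}
\begin{proof}
Let $D=(\mathbb Q\cap\II)\cup\{c\}$. By (F1), a.e.\ point $(t_0,x_0)$ has two properties. Each $V(\cdot,d)$ with $d\in D$ has a Taylor expansion there, and its derivatives there equal those of $v$ whenever its value equals that of $v$. Apply Lemma \ref{touch} to the Taylor polynomial of $v$ plus or minus $\ep(t-t_0+|x-x_0|^2)$, and let $\ep\to0$. We obtain $\LL^dv+f(\cdot,d)\ge0$ for $d\in D\cap[c,M]$, and $\LL^Mv+f(\cdot,M)\le0$. Continuity of the coefficients in $d$ gives \eqref{aeeq}.
\end{proof}

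We call the data \emph{smooth} if $b,\sigma,f,H$ and their $x$-derivatives up to order two are bounded and continuous, and $b,\sigma,f$ are uniformly Lipschitz in $t$. The next lemma follows the classical pattern of \cite{Kry80}. We use it only to know that certain norms are finite.

\begin{lemma}\label{smooth}
If the data are smooth and $a\ge\nu I_N$ on $Q_{2r}\times\II$, then $\sup_c\|V(\cdot,c)\|_{W^{1,2}_\infty(Q_{2r})}<\infty$.
\end{lemma}
\begin{proof}
By Lemma \ref{dpp} we may shift the initial time to zero. The state $Y^{t,x}$ then runs on $[0,T-t]$, with coefficients evaluated at time $t+s$, and the set of controls does not depend on $(t,x)$. The Burkholder--Davis--Gundy and Gronwall inequalities give, uniformly in the control and on the common time interval,
\begin{gather*}
\E\sup|Y^{t,x}-Y^{t',x'}|^4\le C(|t-t'|+|x-x'|)^4,\\
\E\sup|Y^{t,x+y}+Y^{t,x-y}-2Y^{t,x}|^2\le C|y|^4 .
\end{gather*}
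By It\^o's formula, $s\mapsto\E H(Y^{t,x}(s))$ is Lipschitz. So the costs are uniformly Lipschitz in $(t,x)$, with spatial second differences at most $C|y|^2$. Taking the infimum, $V$ is Lipschitz in $(t,x)$ and $U=V(t,\cdot,c)-C|\cdot|^2$ is concave.

The variable $X^c(t+h)$ differs from $x+\sigma(t,x,c)(W(t+h)-W(t))$ by $O(h)$ in $L^1$. Hence \eqref{D1} gives $U(x)\le\E U(x+\sigma(t,x,c)W(h))+Ch$. Let $(t,x)\in Q_{2r}$ and $|e|=1$. In law, $\sigma(t,x,c)W(h)$ is the sum of $\sqrt{2\nu h}\,\xi e$, with $\xi$ standard normal, and an independent centered Gaussian vector. By Jensen's inequality,
\[
U(x)\le\E U(x+\sqrt{2\nu h}\,\xi e)+Ch .
\]
Integrate against a nonnegative test function, divide by $h$ and let $h\to0$. This gives $-C\le\nu\,\partial_{ee}U\le0$ in distributions on $x_*+B_{2r}$. Since $e$ is arbitrary, the Hessian is bounded.
\end{proof}

\subsection{A Second Derivative Estimate}\label{model}
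In this subsection only, $a$ and $g$ are arbitrary functions on $\R^{1+N}\times\II$, with $a$ symmetric and
\[
\nu I_N\le a\le\nu^{-1}I_N,\qquad\|a\|_\alpha\le L,\qquad\|g\|_\alpha<\infty .
\]
Let $w$ be continuous on $\R^{1+N}\times\II$, compactly supported and non-decreasing in $c$, with
\[
S:=\sup_{c\in\II}\big(\|w_t(\cdot,c)\|_\infty+\|w_{xx}(\cdot,c)\|_\infty\big)<\infty .
\]
We suppose that $w$ has two further properties.
\begin{enumerate}
\item[(R1)] For each $c$, we have $w_t+a:w_{xx}+g\ge0$ a.e.
\item[(R2)] Suppose that $w(t_0,x_0,c)>w(t_0,x_0,c_0)$ for all $c\in(c_0,\barc]$. If $\varphi$ is smooth and $w(\cdot,c_0)-\varphi$ has a local minimum relative to $\{t\ge t_0\}$ at $(t_0,x_0)$, then $\varphi_t+a:\varphi_{xx}+g\le0$ at $(t_0,x_0,c_0)$.
\end{enumerate}

\begin{thm}\label{key}
Under these conditions, $S\le C(\|w\|_\infty+\|g\|_\alpha)$ with $C=C(N,\alpha,\nu,L)$.
\end{thm}

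We may assume $S>0$. Put $\Gamma=S+\|g\|_\alpha$. Let $w^\rho$ be the convolution of $w$ in $(t,x)$ with a smooth probability density supported in $\{\dist(\cdot,0)\le\rho\}$. It is non-decreasing in $c$, satisfies $|w^\rho_t|+|w^\rho_{xx}|\le S$, and tends to $w$ uniformly as $\rho\to0$. Freezing the coefficients in (R1) at $P$ and averaging around $P'$, we get
\begin{equation}\label{frozen}
w^\rho_t(P',c)+a(P,c):w^\rho_{xx}(P',c)+g(P,c)\ge-C_1\Gamma\big(\dist(P,P')+\rho\big)^\alpha
\end{equation}
for all $P,P'$ and $c$, where $C_1=L+1$.

We shall twice use the following observation. Let $F$ be non-decreasing in $c$, and let $F-w$ attain its maximum on a compact set. \emph{At a maximizer with the largest value of $c$, the first hypothesis of (R2) holds.} Otherwise we could raise $c$ without changing $w$ or decreasing $F$.

\begin{lemma}\label{time}
For $0<h\le1$ and $\delta=\alpha/(4+\alpha)$, we have $|w_t|\le C\Gamma h^\delta+2\|w\|_\infty/h$ a.e.
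\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{second}
w(t+h,x,c)+w(t-h,x,c)-2w(t,x,c)\le C\Gamma h^{1+\delta},\qquad0<h\le1 .
\end{equation}
By translation it suffices to consider $(t,x)=(0,0)$. Define $R\le1$ by $h=R^{2+\alpha/2}$, and put $\ep=\frac12R^{\alpha/2}$, so that $h=2\ep R^2$. For $\rho\le R$ and $P=(t,x)\in[0,R^2]\times\R^N$, set
\[
P_\pm=\big(\pm h+(1\mp\ep)^2t,\ (1\mp\ep)x\big),\qquad U(P,c)=\tfrac12w^\rho(P_+,c)+\tfrac12w^\rho(P_-,c).
\]
Then $\dist(P,P_\pm)\le2R+|x|$. The dilations multiply $w^\rho_t$ and $w^\rho_{xx}$ by the same factors $(1\mp\ep)^2$, whose mean is $1+\ep^2$. So \eqref{frozen} gives
\begin{equation}\label{Usub}
U_t+a:U_{xx}+g\ge-\ep^2|g|-2C_1\Gamma(3R+|x|)^\alpha\ge-C_2\Gamma R^\alpha\big(1+|x|^2/R^2\big),
\end{equation}
with $C_2=8C_1+1$. When $t=R^2$, both $P_\pm$ have time component $(1+\ep^2)R^2$, and their spatial midpoint is $x$. Therefore
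\begin{equation}\label{Uend}
U(R^2,x,c)-w^\rho(R^2,x,c)\le S\ep^2(R^2+|x|^2).
\end{equation}
Let $\Lambda=1+2N/\nu$ and
\[
\Psi=(C_2+1)\Gamma R^\alpha e^{\Lambda(1-t/R^2)}(R^2+|x|^2).
\]
Then $\Psi_t+a:\Psi_{xx}\le-(C_2+1)\Gamma R^\alpha(1+|x|^2/R^2)$. By \eqref{Usub}, the function $\varphi=U-\Psi$ satisfies $\varphi_t+a:\varphi_{xx}+g>0$ at every level $c$.

The function $U-\Psi-w$ attains its maximum over $[0,R^2]\times\R^N\times\II$. Take a maximizer with the largest $c$. By (R2) its time component must be $R^2$. By \eqref{Uend}, the maximum is then at most $\|w^\rho-w\|_\infty$. Evaluating at $(0,0,c)$ and letting $\rho\to0$ proves \eqref{second}, because $R^{2+\alpha}=h^{1+\delta}$.

Now fix a point where $w_t$ exists, and put $q(h)=(w(t+h,x,c)-w(t,x,c))/h$. By \eqref{second}, $q(h)-q(h/2)\le C\Gamma h^\delta$. Summing over $h,h/2,\dots$ gives $w_t\ge q(h)-C\Gamma h^\delta$, which is the lower bound. Backward differences give the upper bound in the same way.
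\end{proof}

\begin{lemma}\label{space}
For $0<h\le1$, we have $w_{xx}\le(C\Gamma h^{\alpha/2}+4\|w\|_\infty/h)I_N$ a.e.
\end{lemma}
\begin{proof}
Fix a unit vector $e$. Put $\gamma=\alpha/2$ and
\[
A_1=\frac{C_1\Gamma}{\nu\gamma},\qquad A_0=A_1h^\gamma+\frac{2\|w\|_\infty}h,\qquad\Phi(\tau)=A_0\tau-A_1\tau^{1+\gamma}.
\]
Then $\Phi\ge0$ on $[0,h]$ and $\Phi(h)=2\|w\|_\infty$. We claim that
\begin{equation}\label{three}
\frac{z\,w(t,x+ye,c)+y\,w(t,x-ze,c)}{y+z}-w(t,x,c)\le\Phi(yz)
\end{equation}
for all real $y,z>0$ with $yz\le h$. Taking $y=z\to0$ then gives $\partial_{ee}w\le2A_0$, which proves the lemma.

\emph{Step 1: a maximum point.} Suppose that the left side of \eqref{three} exceeds the right side by $2\mu>0$ somewhere. Choose $\rho$ with $\|w^\rho-w\|_\infty\le\mu/2$ and $\rho^2\le\mu/S$. Define
\[
F(t,x,c,y,z)=\frac{z\,w^\rho(t,x+ye,c)+y\,w^\rho(t,x-ze,c)}{y+z}.
\]
The set where $y,z>0$, $yz\le h$ and $F-\Phi(yz)-w\ge\mu$ is nonempty. On it $yz<h$, since $F-w\le\Phi(h)$. Taylor's formula shows that on this set
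\[
\frac\mu2\le F-w^\rho\le\min\Big\{\frac{Syz}2,\ 2\|w_x\|_\infty\min\{y,z\}\Big\}.
\]
So $yz\ge\rho^2$, and $y,z$ stay in a compact subset of $(0,\infty)$. Since $w^\rho$ has compact support, the set is compact. Let $(t_0,x_0,c_0,y_0,z_0)$ be a maximizer of $F-\Phi(yz)-w$ with the largest $c_0$, and put $\tau=y_0z_0$. Replacing $e$ by $-e$ if necessary, we may assume $y_0\le z_0$. The first-order conditions in $y$ and $z$ are
\begin{equation}\label{foc}
F_y/z_0=F_z/y_0=\Phi'(\tau).
\end{equation}

\emph{Step 2: an identity.} Write $U(s)=w^\rho(t,x+se,c)$ and $q=(U(y)-U(-z))/(y+z)$. Differentiation gives
\begin{align*}
F_y&=\frac z{y+z}\big(U'(y)-q\big),& F_{yy}&=\frac z{y+z}\Big(U''(y)-2\,\frac{U'(y)-q}{y+z}\Big),\\
F_z&=\frac y{y+z}\big(q-U'(-z)\big),& e\cdot F_{xy}&=\frac z{y+z}\Big(U''(y)-\frac{U'(y)-U'(-z)}{y+z}\Big).
\end{align*}
Hence
\begin{equation}\label{ident}
F_{yy}-e\cdot F_{xy}=\frac z{y+z}\Big(\frac{F_z}y-\frac{F_y}z\Big).
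\end{equation}
By \eqref{foc}, this vanishes at the maximizer.

\emph{Step 3: reflection.} Let $A=a(t_0,x_0,c_0)$, $\lambda=(A^{-1}e\cdot e)^{-1}\ge\nu$ and $k=-2\lambda A^{-1}e$. Then $Ak=-2\lambda e$ and $Ak\cdot k=4\lambda$. Put $y(x)=y_0+k\cdot(x-x_0)$ and
\[
\varphi(t,x)=F(t,x,c_0,y(x),z_0)-\Phi(y(x)z_0).
\]
As $x$ moves, the endpoint $x-z_0e$ moves in parallel, while $x+y(x)e$ moves by reflection in the metric $A^{-1}$. The function $w(\cdot,c_0)-\varphi$ has a local minimum at $(t_0,x_0)$. At that point, by Step 2,
\begin{align*}
A:\varphi_{xx}&=A:F_{xx}+2Ak\cdot F_{xy}+(Ak\cdot k)\big(F_{yy}-z_0^2\Phi''(\tau)\big)\\
&=A:F_{xx}+4\lambda(F_{yy}-e\cdot F_{xy})+4\lambda\gamma(1+\gamma)A_1z_0^2\tau^{\gamma-1}\\
&\ge A:F_{xx}+4C_1\Gamma\tau^\gamma ,
\end{align*}
where we used $z_0^2\ge\tau$. Next apply \eqref{frozen} with $P=(t_0,x_0)$ and with $P'$ at each of the two endpoints. This gives
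\[
F_t+A:F_{xx}+g(t_0,x_0,c_0)\ge-C_1\Gamma\Big(\frac{z_0y_0^\alpha+y_0z_0^\alpha}{y_0+z_0}+\rho^\alpha\Big)\ge-2C_1\Gamma\tau^\gamma .
\]
The last step uses $\rho^2\le\tau$, Jensen's inequality and $(z_0y_0^2+y_0z_0^2)/(y_0+z_0)=\tau$. Since $\varphi_t=F_t$, we find $\varphi_t+A:\varphi_{xx}+g\ge2C_1\Gamma\tau^\gamma>0$ at $(t_0,x_0,c_0)$. This contradicts (R2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
Let $\beta I_N$ be the upper bound in Lemma \ref{space}. The matrix $\beta I_N-w_{xx}$ is nonnegative, so (R1) gives
\[
\nu|\beta I_N-w_{xx}|\le a:(\beta I_N-w_{xx})\le\beta\tr a+|w_t|+|g|\qquad\text{a.e.}
\]
Together with Lemma \ref{time}, this yields
\[
S\le C(h^\delta+h^{\alpha/2})(S+\|g\|_\alpha)+C\|w\|_\infty/h+C\|g\|_\alpha .
\]
Choose $h$ so that $C(h^\delta+h^{\alpha/2})\le\frac12$. Since $S$ is finite, the estimate follows.
\end{proof}

\subsection{Existence of Strong Solution}
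We return to the control problem and localize the estimates.

\begin{lemma}\label{interior}
Let the data be smooth and $\overline{Q_{2r}}\subset(0,T)\times\R^N$. Suppose that $\nu I_N\le a\le\nu^{-1}I_N$ and $|b|,|f|,|V|\le L$ on $Q_{2r}\times\II$.
\begin{enumerate}
\item[(a)] Suppose that on this set $a$ is $L$-Lipschitz in $x$ and has modulus of continuity $\omega$ in $c$. Then $\sup_c[V(\cdot,c)]_{p,r}\le C(N,p,\nu,L,r,\omega,\barc-\unc)$ for $1<p<\infty$.
\item[(b)] If the norms $\|\cdot\|_{\alpha;Q_{2r}}$ of $a,b,f$ are at most $L$, then $\sup_c[V(\cdot,c)]_{\infty,r}\le C(N,\alpha,\nu,L,r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemmas \ref{smooth} and \ref{ae}, the norms below are finite and \eqref{aeeq} holds in $Q_{2r}$. When applying (F2) or Theorem \ref{key}, we extend $a$ by composing it with the nearest-point projection onto $\overline{Q_{2r}}$. For $r\le s<s'\le2r$, let $\eta$ be the cube of a smooth function with values in $[0,1]$, equal to $1$ on $Q_s$ and supported in $Q_{s'}$. We choose it with derivatives up to order three bounded by $C(s'-s)^{-k}$. Like $C$, the exponent $k$ may increase between occurrences.

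(a) Choose $\unc=c_0<\dots<c_n=\barc$ so that $a$ varies in $c$ by at most $1/(4C_0)$ on each subinterval, with $C_0$ from (F2). Let $c\in[c_{j-1},c_j]$, $v=V(\cdot,c)$ and $v^j=V(\cdot,c_j)$. By \eqref{aeeq},
\[
v_t+a(\cdot,c):v_{xx}=\big(a(\cdot,c)-a(\cdot,M)\big):v_{xx}-b(\cdot,M)\cdot v_x-f(\cdot,M).
\]
On the set $\{M>c_j\}$ we have $v=v^j$, so $v_{xx}=v^j_{xx}$ a.e.\ there by (F1). Hence
\[
|v_t+a(\cdot,c):v_{xx}|\le\frac{|v_{xx}|}{4C_0}+C\big(1+|v_x|+\mathbf 1_{\{j<n\}}|v^j_{xx}|\big)\qquad\text{a.e.}
\]
Applying (F2) to $\eta v$, and then (F3), we get
\[
[v]_{p,s}\le\tfrac12[v]_{p,s'}+C(s'-s)^{-k}+C\mathbf 1_{\{j<n\}}[v^j]_{p,s'} .
\]
With $r_j=r(1+j/n)$, (F4) gives $[v]_{p,r_{j-1}}\le C(1+\mathbf 1_{\{j<n\}}[v^j]_{p,r_j})$. Downward induction on $j$ proves (a).

(b) Put $w=\eta V$ and
\[
g=\eta(f+b\cdot V_x)-V(\eta_t+a:\eta_{xx})-2a\eta_x\cdot V_x,
\]
both extended by zero. Property (R1) follows from \eqref{aeeq} and the product rule.

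To check (R2), normalize the minimum of $w(\cdot,c_0)-\varphi$ to be zero. If $\eta(t_0,x_0)>0$, then $M(t_0,x_0,c_0)=c_0$, and $\varphi/\eta$ touches $V(\cdot,c_0)$ from below for $t\ge t_0$. Its spatial gradient at $(t_0,x_0)$ equals $V_x$, because $V$ is $C^1$ in $x$. Lemma \ref{touch}(b) and the product rule give the required inequality. If $\eta(t_0,x_0)=0$, then $g=0$ there and $w$ vanishes to third order there. Thus $\varphi_t\le0$ and $\varphi_{xx}\le0$, and the inequality again holds.

Let $\Theta(s)=\sup_c[V(\cdot,c)]_{\infty,s}$. Theorem \ref{key} and (F3) give
\[
\Theta(s)\le C(s'-s)^{-k}\big(1+\|V\|_{\alpha;Q_{s'}}+\|V_x\|_{\alpha;Q_{s'}}\big)\le\tfrac12\Theta(s')+C(s'-s)^{-k}.
\]
Now (F4) proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
Let $a\ge\nu I_N$ on $\overline{Q_{3r}}\times\II$. Extend the data outside $[0,T]$ by their values at the endpoints, compose them with the projection of $x$ onto $\overline B_n$, and mollify in $(t,x)$ at scale $1/n$. The resulting data $(b_n,\sigma_n,f_n,H_n)$ are smooth and satisfy Assumption \ref{A} with common constants and moduli. As noted in the proof of Theorem \ref{comp}, the original data are continuous in time, locally uniformly in $(x,c)$, outside a countable set. So the new data converge in the sense of Lemma \ref{stab}.

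Mollifying $\sigma$ across a discontinuity in time may destroy nondegeneracy, and we correct for this. Let $\zeta(t)\in[0,1]$ be smooth, equal to $1$ for $|t-t_*|\le4r^2$ and supported in $\{|t-t_*|<9r^2\}$. Define
\[
\lambda_n(t)=\min\big\{|\sigma_n(t,x,c)^\top\xi|:|x-x_*|\le2r,\ c\in\II,\ |\xi|=1\big\},\qquad\theta_n=\zeta\,(\sqrt\nu-\lambda_n)^+ .
\]
Each $\theta_n$ is Lipschitz and bounded by $\sqrt\nu$. Since $|\sigma^\top\xi|\ge\sqrt{2\nu}$ on $\overline{Q_{3r}}\times\II$ for $|\xi|=1$, we have $\theta_n\to0$ a.e. Under Assumption \ref{C}, $\theta_n\equiv0$ for large $n$.

Let $V_n$ be the value function for the data $b_n,f_n,H_n$ and the volatility $(\sigma_n,\theta_nI_N)$, driven by an $(m+N)$-dimensional Brownian motion. On $Q_{2r}\times\II$ its diffusion matrix is at least $\frac12(\lambda_n^2+\theta_n^2)I_N\ge\frac\nu4I_N$. By Lemma \ref{stab}, $V_n$ converges locally uniformly to the value function for the volatility $(\sigma,0)$. That function solves the same problem \eqref{HJB}, so it equals $V$ by part (i).

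Lemma \ref{interior}(a) applies to $V_n$ with constants independent of $n$. Together with (F3) and weak compactness, it gives \eqref{Wp}. Since the cylinder was arbitrary, Lemma \ref{ae} shows that $V$ is a strong solution in $\OO$. Under Assumption \ref{C} and for large $n$, the H\"older norms of the new data on $Q_{2r}$ are bounded by those of the original data on $Q_{3r}$. Lemma \ref{interior}(b) and weak-$*$ compactness then give (iii).
\end{proof}

\subsection{Sharpness of the Regularity}
In all the examples $\II=[0,1]$, $b=0$ and $H=0$.

\begin{example}[The Hessian may jump for analytic data]
Let $N=1$, $\sigma=\sqrt2$ and
\[
\psi=\sin x-1+2(T-t),\qquad g=2(2+\sin x)\psi-2\cos^2x,\qquad f=(c-1)g .
\]
The function $D=(\psi^+)^2$ vanishes at $t=T$ and satisfies $D_t+D_{xx}=-g\mathbf 1_{\{\psi>0\}}$ a.e. Also $g\le0$ where $\psi\le0$. Apply It\^o's formula to $(u(s)-1)D(s,X(s))$, with the convention $u(t-)=c$. This gives
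\[
J(t,x,u)=(c-1)D(t,x)+\E\int_{[t,T]}D\dd u+\E\int_t^T(u-1)g\mathbf 1_{\{\psi\le0\}}\dd s .
\]
Both expectations are nonnegative. They vanish for the control that jumps from $c$ to $1$ when $\psi(s,X(s))\le0$ for the first time. Hence $V=(c-1)(\psi^+)^2$. For $c<1$ and $0<T-t<1$, the derivative $V_{xx}$ jumps across $\{\psi=0\}$. So $W^{1,2}_\infty$ cannot be replaced by $C^{1,2}$ in Theorem \ref{main}(iii).
\end{example}

\begin{example}[No differentiability in $c$]
If $N=1$, $\sigma=1$ and $f=c(3-2c)$, then $V=(T-t)\min\{c(3-2c),1\}$. This has a corner at $c=1/2$.
\end{example}

\begin{example}[Assumptions \ref{B} and \ref{C} cannot be dropped]
If $N=1$, $\sigma=0$ and $f=cx$, then $V=(T-t)\min\{cx,x\}$, and \eqref{Wp} fails near $x=0$. Next let $N=2$ and $\sigma=\sqrt2I_2$. We use the classical function
\[
v=(T-t)\chi(x)\,x_1x_2\log\log(1/|x|),
\]
where $\chi$ is smooth, supported in $B_{1/4}$ and equal to $1$ near the origin. Then $f=-v_t-\Delta v$ is continuous and independent of $c$. Assumptions \ref{A} and \ref{B} hold and $V=v$, but $V_{x_1x_2}$ is unbounded.
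\end{example}

\end{document}
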